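# Confounder Selection with Bayesian Causal Mediation Forests: A Counterexample and a Short Proof of the Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim and Kim [2026] select confounders for mediation analysis by linking several Bayesian additive regression tree (BART) models through one sparse Dirichlet prior. Their main theorem asserts that the posterior concentrates on the true covariate set when the Dirichlet concentration $\alpha_N$ decays as a large power of $N$. We show that this statement is false, so it cannot be proved at full strength. For one fixed distribution satisfying their assumptions, it fails for every power. We then give a short proof of the same conclusion under a faster decay of $\alpha_N$, allowing $\log P=o(N)$ covariates. The proof uses no sieves, entropy bounds, tests, or contraction theorems. For smoothness $\beta<1$, interaction order $q$, and $\alpha_N=\exp(-N^\kappa)$, the two results locate the threshold for consistent selection at $\kappa=q/(2\beta+q)$.

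## 1 Introduction

A mediation analysis must adjust for covariates that confound any two of the exposure, the mediator, and the outcome. Kim and Kim [2026] propose to find these covariates by giving the three regressions BART priors [Chipman et al., 2010] with shared splitting probabilities. Their Theorem 6.1 claims that the selected set $\mathcal S$ equals the target set $\mathcal C^\star$ with posterior probability tending to one, provided $\alpha_N\asymp N^{-\gamma}$ with $\gamma$ large. Their Corollary 6.2 makes the same claim whenever $\log P=o(N)$.

Their argument takes the Bayes factor of an overfitted model against the true model to be $O_p(1)$, on the ground that both use trees of comparable size. This step fails. A rough regression function has oscillations too fine to learn from the relevant covariates. An irrelevant covariate may be correlated with those oscillations, and a few splits on it can then gain more likelihood than any polynomial penalty removes.

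This paper makes three contributions.

(*A counterexample*). Theorem 4.1 refutes the claim for all $\gamma$ at once. Two covariates suffice.

(*A short proof of the corrected theorem*). Theorem 4.2 shows that no relevant covariate is omitted under the original rate. It also gives exact selection under a faster rate, such as $\alpha_N=\exp(-N/\log N)$. The proof consists of one lower bound on the marginal likelihood and three uses of Markov's inequality.

(*Where the original rate suffices*). Corollary 4.3 gives exact selection with $\alpha_N\asymp N^{-\gamma}$ when the true functions are themselves sums of trees.

**Related work** The closest earlier result is that of Liu et al. [2021], who prove selection consistency for Bayesian forests using complexity penalties and an identifiability condition. They build on the general theory of Yang and Pati [2017], which for the ordinary posterior relies on tests, sieves, and prior anti-concentration. Jiang and Tokdar [2021] treat Gaussian process regression under a limited-smoothness condition. Exponentially small model weights, which are our remedy, appear in Lember and van der Vaart [2007], Ghosal et al. [2008], and Liu et al. [2021]. The sparse Dirichlet prior is due to Linero [2018].

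Our tools also have earlier sources. The lower bound on the marginal likelihood follows Ghosal et al. [2000, Lemma 8.1], with a tree approximation like those of Ročková and van der Pas [2020] and Ročková and Saha [2019]. Discarding sets of small prior mass by Markov's inequality is standard [Barron et al., 1999]. Our simplification is to handle all models that omit a covariate through a single likelihood ratio, which Grünwald et al. [2024] identify as the optimal e-statistic for conditional independence. The counterexample combines Ingster's random-sign calculation [Ingster and Suslina, 2003] with a category argument in the spirit of Freedman [1965]. We know of no earlier counterexample of this kind for forests. None of these works is needed to check the proofs below.

## 2 Notation and model

The data $\mathcal D$ are $N$ independent copies of $(X,O)$, where $X\in[0,1]^P$ and $O=(A,M,Y)$. The model is

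$$
\begin{aligned}
\Pr(A=1\mid X)&=\Phi\{\mu(X)\},\\
M&=\mu_M(X)+\tau_M(X)A+\sigma_M\eta_M,\\
Y&=\mu_Y(X)+\tau_Y(X)A+\tau'_Y(X)M+\sigma_Y\eta_Y,
\end{aligned}
$$

with independent standard normal errors $\eta_M,\eta_Y$. The functions $\mu,\mu_M,\mu_Y$ are called prognostic, and the other three are modifiers. As in the theoretical analysis of Kim and Kim, the inputs are the $P$ covariates, without the estimated scores added in their implementation.

Let $\theta(x)\in\mathbb R^6\times(0,\infty)^2$ collect the six function values and the two standard deviations. Write $p_\theta(o\mid x)=p(o;\theta(x))$ for the conditional density and $L(\theta)=\prod_i p_\theta(O_i\mid X_i)$ for the likelihood. The eight-parameter family $p(\cdot\,;\vartheta)$ is smooth and identifiable.

The true parameter is $\theta_0$, and $E_0$ denotes expectation under it. The target $\mathcal C^\star$ indexes the covariates that are direct causes of $M$ or $Y$. Constants $C$ may change from line to line.

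## 3 BART with a shared sparsity prior

### 3.1 Trees

Each of the six functions is a sum of a fixed number of trees, at least two. A node at depth $k$ splits with probability $c_1(1+k)^{-c_2}$, where $0<c_1<1$ and $c_2>0$. Each split has a *label*, which is the covariate it uses, and cuts the corresponding side of the node at a uniformly distributed fraction of its length. Leaf values are independent Gaussian, and the two variances are inverse gamma. These hyperparameters are fixed.

### 3.2 Labels and the selected set

Kim and Kim specify a Dirichlet prior, but their proof works with a discrete model index whose prior charges about $\alpha/P$ per covariate. Our results hold for both versions. Throughout, $0<\alpha=\alpha_N\le 1/2$.

* **Dirichlet version.** Draw $s\sim\mathrm{Dir}(\alpha/P,\dots,\alpha/P)$, and draw the labels of all six forests independently from $s$. Then $\mathcal S$ is the set of labels used.
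* **Index version.** Put each covariate in $\mathcal S$ independently with probability $\alpha/P$, and draw the labels uniformly from $\mathcal S$. If $\mathcal S$ is empty, no tree splits.

In both versions $\theta$ depends only on the covariates in $\mathcal S$. We write $\Pi$ or $\Pi_\alpha$ for the prior.

## 4 Theoretical properties

The hypotheses of Kim and Kim are as follows.

**Assumption A.**

1. Each true function is a sum of components, each depending on at most $q$ covariates and lying in a fixed bounded $\beta$-Hölder ball, with $0<\beta\le1$.
2. The density of $X$ is bounded away from zero and infinity.
3. The prior probability of $K$ leaves in total is $O(\lambda^{-K})$ for a sufficiently large $\lambda$.
4. Every Kullback–Leibler neighborhood of the truth has positive prior mass.

Their fifth item, a contraction rate, is listed as a consequence of these four and is not a further hypothesis.

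**Assumption B.** $\alpha_N\asymp N^{-\gamma}$ for a sufficiently large $\gamma$.

**Assumption C.** The true functions depend only on the covariates in $\mathcal C^\star$. For each $j\in\mathcal C^\star$, one of them, $f_0$, satisfies $E\operatorname{Var}\{f_0(X)\mid X_{-j}\}\ge\delta$, where $\delta>0$ is fixed. This expectation is the squared $L_2$ distance from $f_0$ to the functions that ignore $X_j$.

Their Theorem 6.1 states that Assumptions A–C imply $\Pi(\mathcal S=\mathcal C^\star\mid\mathcal D)\to1$ in probability.

**Theorem 4.1 (Failure of Polynomial Penalties).** *Fix $q\ge1$, $0<\beta<1$, and $P=q+1$. There is a distribution of $(X,O)$, not depending on $N$, for which Assumptions A and C hold with $\mathcal C^\star=\{1,\dots,q\}$ and the following is true. If $\alpha_N\ge\exp(-N^\kappa)$ for some $\kappa<q/(2\beta+q)$ and all large $N$, then*

$$
\liminf_{N\to\infty}E_0\,\Pi(\mathcal S=\mathcal C^\star\mid\mathcal D)=0 .
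$$

*In particular, this holds whenever $\alpha_N\asymp N^{-\gamma}$, for every $\gamma>0$.*

*Proof.* See Appendix C. □

In the positive results, $P=P_N$ and the law of $X$ may vary with $N$, while the true variances and $d=|\mathcal C^\star|\ge1$ are fixed. We take each forest to have at least as many trees as its true function has components. This can always be arranged by regarding each function as one component, with $q=d$.

**Theorem 4.2 (Posterior Consistency of Selection, Corrected).** *Suppose that Assumptions A.1 and C hold and that $\log(P_N/\alpha_N)=o(N)$.*

*(a) For some $c>0$, $\ \Pi(\mathcal S\not\supseteq\mathcal C^\star\mid\mathcal D)=O_p(e^{-cN})$.*

*(b) If in addition*

$$
\frac{\log(1/\alpha_N)}{N^{q/(2\beta+q)}\log N}\to\infty, \tag{1}
$$

*then $\Pi(\mathcal S=\mathcal C^\star\mid\mathcal D)\to1$ in probability.*

*Proof.* See Appendix B. □

**Corollary 4.3 (Sum-of-Trees Truths).** *Suppose the true functions are fixed sums of trees with labels in $\mathcal C^\star$, using no more trees than the prior. Suppose also that Assumption C holds, that $X_{\mathcal C^\star}$ has a uniformly bounded density, and that $\log P_N=o(N)$. Then Assumption B implies $\Pi(\mathcal S=\mathcal C^\star\mid\mathcal D)\to1$ in probability.*

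*Proof.* See Appendix B. □

**Remark 4.4.** Part (a) applies under Assumption B, so the underfitting half of the original claim survives, including in high dimensions. In part (b), the choice $\alpha_N=\exp(-N/\log N)$ works for every $\beta$ and $q$. For $\beta<1$ the exponent in (1) cannot be lowered: $\alpha_N=\exp(-N^\kappa)$ gives consistency when $q/(2\beta+q)<\kappa<1$ and can fail when $\kappa<q/(2\beta+q)$.

## 5 Limitations and future directions

Theorem 4.2(b) has the conclusion of the original theorem, but it replaces Assumption B by (1). Theorem 4.1 shows that some change of hypothesis is unavoidable. The counterexample uses $\beta<1$ and a continuous but irregular design density, and it establishes failure along a subsequence. We do not settle whether polynomial decay suffices for Lipschitz truths, or when the irrelevant covariates are independent of the relevant ones.

Assumption C must cover the exposure function $\mu$. If $\mu$ depended on an instrument, Theorem 4.2(a) applied to the enlarged set would show that the shared prior selects that instrument.

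Finally, Kim and Kim derive consistency of the natural direct and indirect effects from their selection theorem. Our counterexample removes that premise but does not contradict the conclusion, which needs a separate argument under Assumption B.

## References

A. Barron, M. J. Schervish, and L. Wasserman. The consistency of posterior distributions in nonparametric problems. *Annals of Statistics*, 27:536–561, 1999.

H. A. Chipman, E. I. George, and R. E. McCulloch. BART: Bayesian additive regression trees. *Annals of Applied Statistics*, 4:266–298, 2010.

D. A. Freedman. On the asymptotic behavior of Bayes estimates in the discrete case II. *Annals of Mathematical Statistics*, 36:454–456, 1965.

S. Ghosal, J. K. Ghosh, and A. W. van der Vaart. Convergence rates of posterior distributions. *Annals of Statistics*, 28:500–531, 2000.

S. Ghosal, J. Lember, and A. W. van der Vaart. Nonparametric Bayesian model selection and averaging. *Electronic Journal of Statistics*, 2:63–89, 2008.

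P. Grünwald, A. Henzi, and T. Lardy. Anytime-valid tests of conditional independence under model-X. *Journal of the American Statistical Association*, 119, 2024. arXiv:2209.12637.

Yu. I. Ingster and I. A. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

S. Jiang and S. T. Tokdar. Variable selection consistency of Gaussian process regression. *Annals of Statistics*, 49, 2021. arXiv:1912.05738.

C. Kim and H. Kim. Joint confounder selection for causal mediation analysis in high dimensions. *40th Conference on Neural Information Processing Systems*, 2026.

J. Lember and A. W. van der Vaart. On universal Bayesian adaptation. *Statistics & Decisions*, 25:127–152, 2007.

A. R. Linero. Bayesian regression trees for high-dimensional prediction and variable selection. *Journal of the American Statistical Association*, 113:626–636, 2018.

Y. Liu, V. Ročková, and Y. Wang. Variable selection with ABC Bayesian forests. *Journal of the Royal Statistical Society, Series B*, 83, 2021. arXiv:1806.02304.

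V. Ročková and E. Saha. On theory for BART. *AISTATS*, 2019. arXiv:1810.00787.

V. Ročková and S. van der Pas. Posterior concentration for Bayesian regression trees and forests. *Annals of Statistics*, 48:2108–2131, 2020.

Y. Yang and D. Pati. Bayesian model selection consistency and oracle inequality with intractable marginal likelihood. arXiv:1701.00311, 2017.

## Appendix A: Two Lemmas on the Prior

Let $K$ now denote the total number of splits. There are at most $4^n$ tree shapes with $n$ splits, and for any $k$ fewer than $2^k$ of the splits lie at depth less than $k$. A tree therefore has $n$ splits with probability at most $4^n\{c_1(1+k)^{-c_2}\}^{n-2^k}$. Since $k$ is arbitrary, $E\lambda^K<\infty$ for every $\lambda>1$. In particular, Assumption A.3 holds.

Define

$$
w_k=\alpha^{-1}(\alpha/P)^k\quad\text{(Dirichlet version)},\qquad w_k=(\alpha/P)^k\quad\text{(index version)}.
$$

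**Lemma A.1 (Labels).** *Let $J$ be a set of $k\ge1$ covariates.*

*(i) $\Pi(\mathcal S\supseteq J)\le C_kw_k$, with $C_k$ free of $\alpha$ and $P$.*

*(ii) Any tree shapes with $K$ splits in total, together with any labels from $J$, have prior probability at least $\frac12w_k(K+k)^{-K}$ times the branching probability of the shapes.*

*(iii) For fixed $P$, there is a finite measure $\Lambda$ with $\Pi_\alpha\le\Lambda$ for all $\alpha$.*

*Proof.* In the index version, $\Pi(\mathcal S\supseteq J)=w_k$ and $\Pi(\mathcal S=J)\ge(1-\alpha)w_k$. Given $\mathcal S=J$, each labelling has probability $k^{-K}$. For (iii), take $\Lambda=\sum_J\Pi(\cdot\mid\mathcal S=J)$, summing over all subsets.

In the Dirichlet version, write $(x)_n=x(x+1)\cdots(x+n-1)$. Any $n\ge1$ specified splits receive specified labels, with label $j$ occurring $n_j$ times, with probability

$$
E\prod_js_j^{n_j}=\frac{\prod_j(\alpha/P)_{n_j}}{(\alpha)_n},\qquad\text{where}\quad \alpha\,(n-1)!\le(\alpha)_n\le\alpha\,n!. \tag{2}
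$$

For (i), take a union bound over the at most $K^k$ ways to choose one split for each label in $J$. Each choice has probability at most $w_k$, and $EK^k<\infty$.

For (ii), take $n=K$, the case $K=0$ being trivial. The numerator in (2) is at least $(\alpha/P)^k$, and the denominator is at most $\alpha K^K$.

For (iii), use $(\alpha/P)_n\le\alpha(1/P)_n$ for $n\ge1$. This shows that (2) is at most $n$ times its value at $\alpha=1$, so we may take $d\Lambda=(K+1)\,d\Pi_1$. □

**Lemma A.2 (Marginal likelihood).** *Let $\theta^*$ satisfy Assumption A.1, depend only on a set $J$ of $k\ge1$ covariates, and have no more components than the forests have trees. Suppose that $\theta_0$ has the same variances and that $\|\theta_0-\theta^*\|_\infty\le\Delta\le1$. Put $\epsilon=N^{-\beta/(2\beta+q)}$. For large $N$, with probability at least $1-C/(N\epsilon^2)$,*

$$
\int\frac{L(\theta)}{L(\theta^*)}\,d\Pi_\alpha\ \ge\ w_k\exp\{-C(N\epsilon^2\log N+N\epsilon\Delta)\}\qquad\text{for all }\alpha .
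$$

*The constant $C$ depends only on $k,\beta,q$, the Hölder bound, the variances, and the hyperparameters of Section 3.1.*

*Proof.* Setting the covariates outside $J$ to zero, we may assume that every component depends only on $J$. Choose $n$ with $2^n\asymp N^{1/(2\beta+q)}$. Give each component its own complete tree, which splits each covariate of the component $n$ times along every branch. Each remaining tree is a single leaf and is assigned the zero function.

Impose three constraints:

* each cut fraction is within $1/N$ of $1/2$;
* each leaf value is within $1/N$ of the component's value at the center of the cell;
* both standard deviations are within $1/N$ of those of $\theta^*$.

The split sides of the cells have length at most $(1/2+1/N)^n\le C2^{-n}$, so $\|\theta-\theta^*\|_\infty\le C\epsilon$.

There are at most $C2^{nq}\le CN\epsilon^2$ nodes. Each decision to split or stop, and each constraint, has conditional probability at least $1/(CN)$. Let $\nu$ be the law of $\theta$ given these shapes, labels, and constraints. It does not depend on $\alpha$, and Lemma A.1(ii) gives, as measures on $\theta$,

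$$
\Pi_\alpha\ge w_k\,e^{-CN\epsilon^2\log N}\,\nu. \tag{3}
$$

On compact parameter sets, the first two derivatives of $\log p(O;\vartheta)$ in $\vartheta$ are bounded by $C(1+M^2+Y^2)$. Given $X$, the score has mean zero at $\theta_0(X)$. Its mean is therefore $O(\epsilon+\Delta)$ along the segment from $\theta^*(X)$ to $\theta(X)$. For $\nu$-almost every $\theta$, it follows that $\ell_\theta=\log(p_\theta/p_{\theta^*})$ satisfies

$$
|E_0\ell_\theta|\le C\epsilon(\epsilon+\Delta),\qquad E_0\ell_\theta^2\le C\epsilon^2. \tag{4}
$$

By Jensen's inequality,

$$
\log\int \frac{L(\theta)}{L(\theta^*)}\,d\nu\ \ge\ \sum_{i=1}^N\int\ell_\theta(O_i,X_i)\,d\nu .
$$

By (4) and Chebyshev's inequality, this sum is at least $-CN\epsilon(\epsilon+\Delta)-N\epsilon^2$, except with probability $C/(N\epsilon^2)$. Combining this with (3) proves the lemma. □

With $\theta^*=\theta_0$, (3) and (4) also show that Assumption A.4 holds for every truth covered by the lemma.

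## Appendix B: Proofs of Theorem 4.2 and Corollary 4.3

*Proof of Theorem 4.2.* For an event $B$, let

$$
Z(B)=\int_B\frac{L(\theta)}{L(\theta_0)}\,d\Pi,
$$

and let $Z$ be the integral over the whole space, so that $\Pi(B\mid\mathcal D)=Z(B)/Z$. By Lemma A.2 with $\theta^*=\theta_0$, with probability tending to one,

$$
Z\ge w_d\exp\{-CN^{q/(2\beta+q)}\log N\}=e^{-o(N)}. \tag{5}
$$

**Case 1: Underfitting.** Fix $j\in\mathcal C^\star$. Let $\bar p(o\mid x_{-j})$ be the true conditional density of $O$ given $X_{-j}$, and put $\bar L=\prod_i\bar p(O_i\mid X_{i,-j})$. Then

$$
Z(j\notin\mathcal S)=\left(\int_{j\notin\mathcal S}\frac{L(\theta)}{\bar L}\,d\Pi\right)\frac{\bar L}{L(\theta_0)} .
$$

If $j\notin\mathcal S$, then $p_\theta$ is itself a conditional density of $O$ given $X_{-j}$, so $E_0[L(\theta)/\bar L]=1$. The first factor thus has mean at most one.

For the second factor, let $H$ be the Hellinger distance, $H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$, and put $h^2=E\,H^2\{p_{\theta_0}(\cdot\mid X),\bar p(\cdot\mid X_{-j})\}$. Then

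$$
E_0\sqrt{\bar L/L(\theta_0)}=(1-h^2/2)^N\le e^{-Nh^2/2}.
$$

Markov's inequality for each factor gives $Z(j\notin\mathcal S)=O_p(e^{-Nh^2})$.

It remains to bound $h$ below uniformly in $N$. The values of $\theta_0$ lie in a fixed compact set. By continuity and identifiability, any two points of this set satisfy

$$
|\vartheta-\vartheta'|^2\le\delta+C\,H^2\{p(\cdot\,;\vartheta),p(\cdot\,;\vartheta')\}.
$$

Obtain $X'$ from $X$ by redrawing $X_j$ from its conditional law given $X_{-j}$. Apply the inequality to $\theta_0(X)$ and $\theta_0(X')$, and take expectations. The left side is at least $2\delta$ by Assumption C. The right side is at most $\delta+4Ch^2$ by the triangle inequality through $\bar p$. Hence $h^2\ge\delta/(4C)$.

Summing over the $d$ indices $j$ and dividing by (5) proves (a).

**Case 2: Overfitting.** A strict superset of $\mathcal C^\star$ contains $\mathcal C^\star\cup\{j\}$ for some $j\notin\mathcal C^\star$. By Lemma A.1(i),

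$$
E_0Z(\mathcal S\supsetneq\mathcal C^\star)=\Pi(\mathcal S\supsetneq\mathcal C^\star)\le CP\,w_{d+1}=C\alpha_Nw_d .
$$

Markov's inequality and (5) give

$$
\Pi(\mathcal S\supsetneq\mathcal C^\star\mid\mathcal D)=O_p\big(\alpha_N\exp\{CN^{q/(2\beta+q)}\log N\}\big).
$$

This tends to zero under (1), which together with (a) proves (b). □

*Proof of Corollary 4.3.* Only the bound (5) changes. Let $\nu$ be the prior conditioned on the true shapes and labels, with all cut fractions, leaf values, and standard deviations within $1/N$ of the true ones. By Lemma A.1(ii), $\Pi\ge w_dN^{-C_0}\nu$ for large $N$, where $C_0$ is free of $\gamma$.

Under $\nu$, every cut point is within $C/N$ of the true one. Thus $|\theta(X)-\theta_0(X)|$ is at most $C/N$ outside an event of probability $C/N$, and it is bounded on that event. It follows that $E_0|\log(p_\theta/p_{\theta_0})|\le C/N$.

The inequalities of Jensen and Markov now give $1/Z=O_p(N^{C_0}/w_d)$. Case 1 is unchanged, and Case 2 gives $O_p(N^{C_0-\gamma})$. Any $\gamma>C_0$ suffices. □

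## Appendix C: Proof of Theorem 4.1

Write $X=(U,V)\in[0,1]^q\times[0,1]$ and $W=2V-1$. Let $\mathcal T$ be the set of pairs $(f,r)$ of continuous functions on $[0,1]^q$ such that

$$
\|f\|_\infty\le1,\qquad|f(u)-f(u')|\le|u-u'|^\beta,\qquad\|r\|_\infty\le\tfrac12 .
$$

This is a complete metric space under the supremum norm. Given $(f,r)$, let $X$ have density $1+r(u)(2v-1)$, and let

$$
\Pr(A=1\mid X)=\Phi\Big(\sum_jU_j\Big),\qquad M=(1-A)f(U)+\eta_M,\qquad Y=\sum_jU_j+A+M+\eta_Y .
$$

Call this parameter $\theta_f$. It has $\mu_M=f$ and $\tau_M=-f$, and the last covariate $X_P=V$ is irrelevant. The vector $U$ is uniform, with

$$
E(W\mid U)=r(U)/3,\qquad E(W^2\mid U)=1/3 .
$$

The design density lies in $[1/2,3/2]$, so by Appendix A every pair satisfies Assumption A. Every pair satisfies Assumption C with $\mathcal C^\star=\{1,\dots,q\}$, because $\mu_Y=\sum_ju_j$ gives $\delta=1/24$.

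Fix $0<\kappa<q/(2\beta+q)$, let $I_N=[\exp(-N^\kappa),1/2]$, and define

$$
F_N(f,r)=\sup_{\alpha\in I_N}E_{f,r}\,\Pi_\alpha(P\notin\mathcal S\mid\mathcal D).
$$

We show that every pair can be perturbed slightly to make $F_N$ small. Baire's theorem then gives one pair that works for infinitely many $N$.

**Step 1: The perturbation.** Take $(g,r)\in\mathcal T$ such that $g$ is Lipschitz, its supremum norm and Hölder constant are below $1$, and $\|r\|_\infty<1/2$. Such pairs are dense: extend $f$ to $\mathbb R^q$ by projection onto the cube, mollify it, and shrink both functions slightly. Fix any $\rho$ with $0<\rho\le1/2-\|r\|_\infty$.

Choose $\kappa'$ with $\max\{\kappa,\,q/(2+q)\}<\kappa'<q/(2\beta+q)$, and set

$$
t=N^{\kappa'},\qquad a=\sqrt{t/N},\qquad n=\lceil N^{1/(2\beta+q)}\rceil .
$$

Then $an^\beta\to0$ and $t/n^q\to0$.

Divide $[0,1]^q$ into $n^q$ equal cubes. For signs $\xi\in\{\pm1\}^{n^q}$, let $\psi_\xi(u)=\xi_k\prod_j\sin(2\pi nu_j)$ on the $k$th cube, and put

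$$
f_\xi=g+a\psi_\xi,\qquad r_\xi=r+\rho\psi_\xi .
$$

The function $\psi_\xi$ is bounded by $1$ and is $Cn$-Lipschitz, so its Hölder constant is at most $Cn^\beta$. Hence $(f_\xi,r_\xi)\in\mathcal T$ for large $N$. In Steps 2 and 3, $\xi$ is uniformly random and the data are drawn from $(f_\xi,r_\xi)$.

**Step 2: Forests that use $V$ gain likelihood.** Put $b=2^{-q}\rho a$. Obtain $\theta^*$ from $\theta_g$ by replacing $g(u)$ with $g(u)+b(2v-1)$. Then

$$
\log\frac{L(\theta^*)}{L(\theta_g)}=\sum_i(1-A_i)\Big\{bW_i\big(a\psi_\xi(U_i)+\eta_{M,i}\big)-\tfrac12b^2W_i^2\Big\}.
$$

Let $e(u)=\Pr(A=0\mid U=u)$. On each cube, $\psi_\xi$ has average $0$ and $\psi_\xi^2$ has average $2^{-q}$. Since $e$ and $r$ are uniformly continuous, each summand has mean, given $\xi$,

$$
\frac{ab}3\int e\,\psi_\xi\,(r+\rho\psi_\xi)-\frac{b^2}6\int e=\frac{b^2}6\int e+o(a^2),
$$

uniformly in $\xi$. Write the leading term as $4ca^2$, where $c>0$ is fixed. Each summand has variance $O(a^2)$. By Chebyshev's inequality, the sum exceeds $3ct$ with probability tending to one.

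Each function in $\theta^*$ has at most two components, uniformly Lipschitz in at most $q$ covariates. Apply Lemma A.2 with smoothness $1$, $J=\{1,\dots,P\}$, and $\Delta=Ca$. Here $N\epsilon^2=N^{q/(2+q)}$, so both $N\epsilon^2\log N$ and $N\epsilon\Delta=C\sqrt{tN\epsilon^2}$ are $o(t)$. Also $w_P\ge e^{-o(t)}$ uniformly over $\alpha\in I_N$. Thus, with probability tending to one,

$$
\int\frac{L(\theta)}{L(\theta_g)}\,d\Pi_\alpha\ge e^{2ct}\qquad\text{for all }\alpha\in I_N. \tag{6}
$$

**Step 3: Forests that ignore $V$ cannot match this gain.** With $\Lambda$ from Lemma A.1(iii), let

$$
G=\int_{P\notin\mathcal S}\frac{L(\theta)}{L(\theta_g)}\,d\Lambda .
$$

Let $\mathcal D'=(U_i,A_i,(1-A_i)M_i)_{i\le N}$, and let $Q$ be its law under $\theta_g$.

The parameters $\theta_{f_\xi}$ and $\theta_g$ give the same conditional laws to the outcomes and to the mediators of treated units. Integrating out those variables therefore removes their factors from $G$. What remains is a conditional expectation $G'$ that depends only on $\mathcal D'$, because $\mu$ and $\mu_M$ ignore $V$ when $P\notin\mathcal S$. It is a $\Lambda$-mixture of likelihood ratios with respect to $Q$, so $E_QG'\le C$.

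Let $R_\xi$ be the density with respect to $Q$ of the law of $\mathcal D'$ given $\xi$, and let $\bar R$ be its average over $\xi$. The Gaussian moment generating function and the bound $e^y\le1+y+y^2$ for $|y|\le1$ give

$$
E_QR_\xi R_{\xi'}=\Big(E\exp\{(1-A)a^2\psi_\xi(U)\psi_{\xi'}(U)\}\Big)^N\le\exp\Big(t\sum_k\omega_k\xi_k\xi'_k+ta^2\Big).
$$

Here $\omega_k\in[0,n^{-q}]$ is the integral of $e\,\psi_\xi^2$ over the $k$th cube, which does not depend on $\xi$. Averaging over independent $\xi,\xi'$ and using $\cosh y\le e^{y^2/2}$, we obtain

$$
E_Q\bar R^2\le\exp\{t^2/(2n^q)+ta^2\}=e^{o(t)} .
$$

By the inequalities of Jensen and Cauchy–Schwarz,

$$
E\sqrt G\le E_Q\big[\bar R\sqrt{G'}\big]\le\big(E_Q\bar R^2\cdot E_QG'\big)^{1/2}\le e^{o(t)} .
$$

Hence $G\le e^{ct}$ with probability tending to one. When this bound and (6) both hold, $\Pi_\alpha(P\notin\mathcal S\mid\mathcal D)\le e^{-ct}$ for all $\alpha\in I_N$. The average of $F_N(f_\xi,r_\xi)$ over $\xi$ therefore tends to zero, and so

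$$
\min_\xi F_N(f_\xi,r_\xi)\to0. \tag{7}
$$

**Step 4: One fixed distribution.** Each posterior probability is a function of the data with values in $[0,1]$, and this function does not involve $(f,r)$. For fixed $N$, the law of the data is continuous in $(f,r)$ in total variation. Thus $F_N$ is continuous, and the sets

$$
\mathcal G_k=\bigcup_{N\ge k}\{(f,r)\in\mathcal T:F_N(f,r)<1/k\}
$$

are open. They are dense by (7), because $(f_\xi,r_\xi)$ is within $a+\rho$ of $(g,r)$, with $a\to0$ and $\rho$ arbitrarily small.

Intersect these sets over all $k$, all rational $\kappa\in(0,q/(2\beta+q))$, and both versions of the prior. By Baire's theorem the intersection is dense in $\mathcal T$. Every pair in it has $\liminf_NF_N(f,r)=0$ for every such $\kappa$. Since $\mathcal S=\mathcal C^\star$ implies $P\notin\mathcal S$, the theorem follows. □

**Remark C.1 (Other readings of the hypotheses).** Assumption C might be read as requiring each prognostic function to vary in every coordinate of $\mathcal C^\star$. The pairs for which $f$ ignores a given $u_j$ form a closed set with empty interior, as the perturbation $(1-s)f+su_j$ shows. They can therefore be excluded in Step 4.

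One might also let the sparsity prior and $\mathcal S$ govern only the prognostic forests, with the modifier forests drawing labels uniformly from all $P$ covariates. Lemma A.1(ii) with $J=\{1,\dots,P\}$ and Lemma A.1(iii) remain valid, since each modifier label contributes a factor $1/P$. Step 3 requires only that $\mu$ and $\mu_M$ ignore $V$. Theorem 4.1 therefore holds under this reading too.
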